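\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eqdef}{\mathrel{:=}}
\newcommand{\E}{\mathbb E}
\newcommand{\gr}{\mathrm{gr}}
\begin{document}
\title{Lempel--Ziv Parsing with Capped Hash Chains:\\ How Many Indexes Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many LZ77 encoders replace the longest-match search by $G$ hash indexes,
each keyed by a seed of fixed length, and inspect at most $S$ recent
occurrences of each seed. We determine how many indexes this search needs
to keep the guarantees of exact search, for a window of $W=2^B$ symbols,
fixed-width distances, logarithmic-cost lengths, and collision-free
indexes. On binary inputs with at most $A\ell^s$ substrings of each length
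$\ell$, where $s>1$ and $A\ge2$, we find the worst-case rate of every
configuration within a factor $O(G)$ for minimum-cost parsing and $O(GB)$
for greedy parsing. Greedy parsing keeps the worst-case order of exact
search with $\lceil\log_sB\rceil$ indexes and $S=1$, and it needs
$(1-o(1))\log_sB$ indexes whenever $S\le W^{1-\delta}$, for fixed
$\delta>0$. Minimum-cost parsing needs as many when
$S\le W^{1-1/s-\delta}$, but only a constant number when
$S\ge W^{1-1/s+\delta}$. For stationary ergodic sources, a bounded number
of indexes is universal exactly when $S=W^{1-o(1)}$, whereas any number
tending to infinity suffices with $S=1$. For a nonuniform iid source with
entropy $h$ and varentropy $v$, greedy parsing, and $S\le B^{O(1)}$, the
least redundancy with a fixed number $G\ge2$ of indexes is asymptotic to
$\sqrt{hv(\ln_{(G-1)}B)/B}$, where $\ln_{(j)}$ is the $j$-fold logarithm.
In that setting, $\Theta(\sqrt B/\log B)$ indexes are necessary and
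sufficient for redundancy $O((\log B)/B)$.
\end{abstract}

\begin{IEEEkeywords}
Data compression, LZ77, hash chains, substring complexity, universal source
coding, redundancy, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
An LZ77 encoder~\cite{LZ77} must find an earlier copy of the coming symbols
within a window of $W=2^B$ symbols. The classical analyses assume that it
finds the longest one. Many practical encoders instead look up the next few
symbols, the \emph{seed}, in a hash index, inspect the $S$ most recent
occurrences, and keep the best~\cite[Sec.~4]{DEFLATE}. Some maintain several
indexes with different seed lengths~\cite{WuCodecs}. Wu formalizes this
\emph{capped multi-index search} in an analysis of match-length-dependent
windows~\cite[Sec.~V-C]{Wu}.

The cap can hide a match behind occurrences that share its seed and little
else. In \texttt{abcabdabc}, with two-symbol seeds and $S=1$, the search at
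the last \texttt{abc} sees only \texttt{abd}. Wu shows that exact greedy
search is universal and has rate $O(BW^{-1/s})$ on inputs with $O(\ell^s)$
substrings of each length $\ell$, $s>1$. This order is minimax when $W$ is
comparable to the input length. It survives with one index and
$S=\lceil W^{1/s}\rceil$ under an additional condition on the number of
hiding occurrences, and~\cite{Wu} does not decide whether low complexity
implies that condition. How far can the guarantees of exact search be
carried over to capped search without such a condition?

We answer this question with upper and lower bounds on the number $G$ of
indexes. All results use the model of Section~\ref{sec:model}, with one
window, fixed-width distances, a common cap, and no hash collisions.
\begin{enumerate}
\item \emph{The worst case of every configuration}
(Theorem~\ref{thm:main}). Under the complexity constraint above, the
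worst-case rate is governed by the gaps between consecutive seed lengths.
If all seeds have length $B^{O(1)}$, it is $S^{-1/s}$ up to powers of $B$,
even for the best parse, as if the window had only $S$ symbols
(Corollary~\ref{cor:short}). The cap $\lceil W^{1/s}\rceil$ thus gives
exponent $1/s^2$, and the condition in~\cite{Wu} cannot be dropped.
Corollary~\ref{cor:exponent} gives the optimal greedy exponent for every
fixed $G$ and every polynomial cap.
\item \emph{The number of indexes for the minimax order}
(Corollary~\ref{cor:number}). Greedy parsing attains $O(BW^{-1/s})$ with
$\lceil\log_sB\rceil$ indexes and $S=1$. Raising the cap to $W^{1-\delta}$
saves only a vanishing fraction of them. For minimum-cost parsing, the
required number drops from $\log_sB-O(1)$ to a constant as the exponent of
the cap crosses $1-1/s$.
\item \emph{Universality} (Section~\ref{sec:ergodic}). We express the rate
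on a stationary ergodic source through its entropy rate $h$. With seeds of
length $o(B)$ and $S=W^\sigma$, a source with $h>0$ is coded at rate
$h/\sigma$, or at the literal cost if that is smaller. Boundedly many
indexes are universal only if $S=W^{1-o(1)}$. Any number tending to
infinity, suitably placed, is universal with $S=1$.
\item \emph{Redundancy} (Theorem~\ref{thm:iid}). For greedy parsing of a
nonuniform iid source with $S\le B^{O(1)}$, we find the least redundancy
for each fixed $G\ge2$, including its constant. Each further index adds one
iteration of a logarithm. Redundancy $O((\log B)/B)$, which exact search
attains, takes $\Theta(\sqrt B/\log B)$ indexes.
\end{enumerate}

In each of these settings, more seed lengths achieve what deeper chains
achieve only at far greater cost. The seed lengths are private to the
encoder, so choosing them for the data requires no change of format.

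\emph{Related work.} The closest result is Wu's input-dependent upper bound
for capped search, which also shows that a cap of at least the period
suffices on periodic inputs~\cite{Wu}. We know of no earlier converse for
this search. Hash-based match finders have been studied
experimentally~\cite{BellKulp,SadakaneImai}. Searching at a geometric
sequence of lengths is a known way to approximate the LZ77 parse in small
space~\cite{Gagie,FGGK}, and Ellert and Nalbach use a fingerprint index on
five pattern lengths~\cite{EllertNalbach}. Our upper bound localizes the
phrase counting of Raskhodnikova et al.~\cite{RRRS}; see
also~\cite{KNP,StuckyMack}. Our hard inputs use a Toeplitz-type counter,
and Toeplitz words are a known source of polynomial complexity~\cite{CK}.
For exact search, universality is due to Wyner and Ziv~\cite{WynerZiv}, the
redundancy order $(\log B)/B$ is established for fixed databases
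in~\cite{Wyner,YangKieffer}, and the comparison of match lengths with
self-information is developed in~\cite{OW93,Kontoyiannis}. Iterated
logarithms arise in the work of Yavas, Kostina, and Effros on feedback codes
with finitely many decoding times~\cite{YKE}. We borrow their spacing of
decoding times for the seed lengths in Section~\ref{sec:iid}.

\emph{Organization.} Section~\ref{sec:model} defines the search and its
costs. Section~\ref{sec:poly} treats inputs of polynomial complexity,
Section~\ref{sec:ergodic} stationary ergodic sources, and
Section~\ref{sec:iid} iid sources. These three sections can be read
independently.

\section{Search Model and Notation}
\label{sec:model}
We use the search of~\cite{Wu} with a single window, so that every loss is
caused by the search. Logarithms are binary except for $\ln$, and
$x[i,j)\eqdef x_i\cdots x_{j-1}$.

\emph{Matches and costs.} The alphabet $\Sigma$ is finite, with
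$|\Sigma|\ge2$. A pair $(\ell,d)$ is a \emph{match} at position $i$ of
$x_1^n$ if $1\le\ell\le W$, $1\le d\le\min\{W,i-1\}$, and
$x[i-d,i-d+\ell)=x[i,i+\ell)$. Let $\Lambda(i)$ be the greatest match length
at $i$, or zero if there is no match. A suffix of a match is a match, so
$i+\Lambda(i)$ is nondecreasing. A phrase of length $\ell$ is sent as a
match or as literals, whichever is cheaper, and costs
\[
 \min\{b\ell,\ B+a(\ell)\},\qquad 0\le a(\ell)\le a_0+a_1\log(\ell+1).
\]
Here $b\ge\log|\Sigma|$, $a_0$, and $a_1$ are constants, and $B$ is large.
Headers are omitted.

\emph{Search.} A \emph{configuration} consists of seed lengths
$1=k_1<\cdots<k_G\le W$ and a cap $1\le S\le W$, all of which may depend on
$B$. The \emph{candidates} of index $g$ at $i$ are the $S$ smallest
distances $d$ for which $(k_g,d)$ is a match, or all such distances if there
are fewer. The \emph{found length} $f(i)$ is the greatest length of a match
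at a candidate distance of any index, or zero if there is none. For
$r\ge1$, let $k(r)$ be the largest seed length not exceeding $r$. Then
\begin{equation}
 f(i)\ge k(\Lambda(i))\ \text{ if }\Lambda(i)\ge1,\qquad
 f(i)\ge\ell\ \text{ if $(\ell,d)$ is a match with }d\le S.
 \label{eq:basic}
\end{equation}

\emph{Parsers.} A phrase starting at $i$ may have any length up to
$\max\{1,f(i)\}$. The greedy parser always takes the largest, and its total
cost is $C^{\gr}(x)$. The minimum cost over all such parses is $C^*(x)$.
Hash collisions, smaller caps for some indexes, and shorter histories only
remove candidates. Lower bounds for $C^*$ therefore cover these variants,
as well as lazy parsing.

\section{Inputs of Polynomial Substring Complexity}
\label{sec:poly}
Subsection~\ref{sec:statement} states the bound for a general configuration.
Subsections~\ref{sec:upper} and~\ref{sec:lower} prove its two halves, and
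Subsection~\ref{sec:consequences} optimizes the seed lengths.

\subsection{The worst-case rate}
\label{sec:statement}
Fix $s>1$ and $A\ge2$. Let $D_\ell(x)$ count the distinct length-$\ell$
substrings of $x$, and put
\[
 \mathcal F_n\eqdef\{x\in\{0,1\}^n:D_\ell(x)\le A\ell^s
 \text{ for all }\ell\ge1\},\qquad r_*\eqdef W^{1/s}.
\]
Constants in this section may depend on $s$, $A$, and the cost constants.
Each $g$ with $k_g\le r_*$ defines a \emph{gap} from $k_g$ to
$r_g\eqdef\min\{k_{g+1},r_*\}$, where $k_{G+1}\eqdef\infty$. The
\emph{reach} of its index is $R_g\eqdef S$ for greedy parsing and
$R_g\eqdef\min\{k_gS,W\}$ for minimum-cost parsing. Define
\begin{equation}
 \lambda_g\eqdef\max\Bigl\{k_g,\ \min\{R_g,r_g\}^{1/s},\
        r_g(R_g/W)^{1/s}\Bigr\},\qquad
 \Psi(r,\lambda)\eqdef r^s\min\{1,B/\lambda\}.
 \label{eq:lambda}
\end{equation}
Put $\bar\lambda_g\eqdef\lambda_g+k_g\log(2k_g)$ for greedy parsing and
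$\bar\lambda_g\eqdef\lambda_g$ for minimum-cost parsing.

\begin{theorem}[Worst-case rate of a configuration]
\label{thm:main}
There are constants $c,c'>0$ such that, for all large $W$, all $n\ge W$,
every configuration, and $C\in\{C^{\gr},C^*\}$,
\begin{equation}
 \frac cW\max_g\Psi(r_g,\bar\lambda_g)
 \le\max_{x\in\mathcal F_n}\frac{C(x)}n
 \le\frac{c'}W\sum_g\Psi(r_g,\lambda_g),
 \label{eq:main}
\end{equation}
where $g$ ranges over the gaps.
\end{theorem}

Each window can contain about $r_g^s$ positions at which no seed longer
than $k_g$ recurs, and $\lambda_g$ is the phrase length that the search
secures there. Its first term comes from the seed. The other two come from
the chain, which the input can repeatedly fill with useless occurrences at
the price of about $R_g$ symbols each time.

\subsection{The upper bound}
\label{sec:upper}
For an interval $\mathcal I$ of positions, call $i\in\mathcal I$
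\emph{$t$-new in $\mathcal I$} if $i+t-1>n$ or if $x[i,i+t)$ has no earlier
occurrence starting in $\mathcal I$. The first lemma is a local form of the
argument in~\cite{RRRS}.

\begin{lemma}[Covering the new positions]
\label{lem:cover}
For $x\in\mathcal F_n$, the $t$-new positions of any interval are covered by
$O(t^{s-1})$ intervals of length $t$.
\end{lemma}
\noindent\emph{Proof.}
Cover them from left to right by disjoint intervals $[i,i+t)$, each starting
at a $t$-new position. For every such $i$ except the first, the positions in
$(i-t,i]$ belong to $\mathcal I$ and are $2t$-new. These sets are disjoint,
and at most $A(2t)^s+2t$ positions are $2t$-new. \hfill$\square$

A parser that may shorten its phrases can avoid periodic seeds, whose
occurrences crowd the chain. This multiplies its reach by the seed length.

\begin{lemma}[Avoiding periodic seeds]
\label{lem:three}
Let $k$ be a seed length, and let $(\ell,d)$ be a match at $i$ with
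$\ell\ge2k$ and $d\le kS/2$. Then $x[i,i+\ell)$ can be parsed into at most
three phrases.
\end{lemma}
\noindent\emph{Proof.}
Call $j\in[i,i+\ell-k]$ aperiodic if $x[j,j+k)$ has no period at most $k/2$.
Occurrences of such a word are more than $k/2$ apart. Hence $d$ is a
candidate at $j$, and one phrase covers $[j,i+\ell)$.

Suppose $i$ is not aperiodic. Let $p\le k/2$ be the least period of
$x[i,i+k)$, and let $e\le i+\ell$ be maximal such that $x[i,e)$ has period
$p$. Put $j\eqdef e$ if $e=i+\ell$, and $j\eqdef e-k+1$ otherwise. In the
second case $j$ is aperiodic. Indeed, a word of length at least $p+p'-1$
with periods $p$ and $p'$ has period $\gcd(p,p')$~\cite{FineWilf}. If
$x[j,e+1)$ had a period $p'\le k/2$, applying this to $x[j,e)$ would give
$x_e=x_{e-p'}=x_{e-p}$, contrary to the choice of $e$.

It remains to cover $[i,j)$ by two phrases. Since $f(i)\ge k$, one suffices
if $j\le i+k$. Otherwise $e\ge i+2k$, and we take a first phrase of length
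$p$. The nearest occurrence of the seed at $i+p$ is at distance $p$, so
$f(i+p)\ge e-i-p$. \hfill$\square$

\medskip\noindent\emph{Proof of the upper bound in Theorem~\ref{thm:main}.}
Give position $i$ class $g$ if
$k_g=k(\min\{r_*,\max\{1,\Lambda(i)\}\})$. Let $\ell(i)$ be the greatest
match length at $i$ within distance $R_g/2$, or zero. We parse in
\emph{steps} of at most three phrases, such that a step from a position $i$
of class $g$ has a length $\phi(i)$ with
\begin{equation}
 \max\{k_g,\ell(i)/2\}\le\phi(i)\le\max\{1,\Lambda(i)\}.
 \label{eq:step}
\end{equation}
Greedy phrases are such steps, by~\eqref{eq:basic}. For $C^*$, use
Lemma~\ref{lem:three} if $\ell(i)\ge2k_g$, and one phrase of length $k_g$
otherwise. Every step costs $O(B)$ bits.

Divide the positions into at most $2n/W$ frames of at most $W$ consecutive
positions. Fix a frame and a class, and write $k,r,R$ for
$k_g,\lceil r_g\rceil,R_g$. The positions of this class in the frame are
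covered by $O(r^{s-1})$ intervals of length $r$. For the last class this
holds because $W\le r^s$. For the others it follows from
Lemma~\ref{lem:cover}, since $\Lambda(i)<r$ makes $i$ $r$-new in the frame.
By~\eqref{eq:step}, the class has $O(r^s/k)$ steps in the frame.

For a second count, divide the frame into $O(W/R)$ segments of length
$\lceil R/2\rceil$, the last possibly shorter. A step of the class with
length in $[u,2u)$, where $u\le r$, starts at a position that is $4u$-new in
its segment, again by~\eqref{eq:step}. A segment therefore contains
$O(u^{s-1})$ such starts. Summing over powers of two $u$ shows that it
contains $O(t^{s-1})$ starts of steps shorter than $t$, for $1\le t\le r$.

Put $r'\eqdef\min\{r,R\}$, and let $\nu$ be the least number of intervals of
length $r'$ covering the positions of the class in a given segment. The
cover of the frame gives $\sum\nu r'=O(r^s)$, summed over the segments.
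Moreover $\nu r'=O(r'^s)$, because $\nu\le1$ if $r'=R$. When $\nu\ge1$, the
choice $t=\min\{r',(\nu r')^{1/s}\}$ bounds the number of steps of the class
in the segment by
\[
 O(t^{s-1})+\nu(r'/t+1)=O\bigl((\nu r')^{1-1/s}\bigr).
\]
The number of segments with $\nu\ge1$ is $M=O(\min\{r^s/r',W/R\})$.
H\"older's inequality bounds the total by $O(M^{1/s}r^{s-1})$. The two
counts together give $O(r^s/\lambda_g)$ steps, or $O(Br^s/\lambda_g)$ bits,
per frame.

Finally, a step costs at most $b$ bits per symbol. In a class other than the
last, steps are shorter than $r$ and cover $O(r^s)$ symbols per frame. The
last class covers at most $n\le(n/W)r^s$ symbols in all. Taking the better
bound for each class proves the claim. \hfill$\square$

\subsection{The hard inputs}
\label{sec:lower}
We need an input with few substrings, in which long substrings do not recur
and short ones recur constantly. It is built from a counter that reveals
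its digits slowly. Given an integer $e_0\ge1$, put
$e_t\eqdef e_0+\lceil st\rceil$. If $2^t$ is the largest power of two
dividing $u\ge1$, define
\[
 y_u\eqdef\bigl(u\bmod2^{e_0},\
       \lfloor u/2^{e_t}\rfloor\bmod2^{e_{t+1}-e_t}\bigr).
\]
These symbols belong to an alphabet of size $2^{e_0+\lceil s\rceil}$.

\begin{lemma}[The counter]
\label{lem:counter}
For every $t\ge0$, the word $y_u\cdots y_{u+2^t-1}$ determines
$u\bmod2^{e_t}$. Conversely, each residue modulo $2^{e_t}$ gives at most
$2^{\lceil s\rceil}$ such words.
\end{lemma}
\noindent\emph{Proof.}
Suppose the words at $u$ and $u+\delta$ agree. Then $2^{e_0}\mid\delta$.
Assume $2^{e_j}\mid\delta$ for some $j<t$. Some $w\in[u,u+2^t)$ is divisible
by $2^j$ but not by $2^{j+1}$, and so is $w+\delta$, since $e_j>j$. The
second components of $y_w=y_{w+\delta}$ give $2^{e_{j+1}}\mid\delta$. This
proves the first claim by induction. For the second, the residue determines
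the whole word except the second component at the single index divisible by
$2^t$. \hfill$\square$

\medskip\emph{Blocks.} Fix a gap, and write $k,r,R$ for $k_g,r_g,R_g$. We
will choose a small constant $\eta>0$ and then a large integer $m_0$, both
depending only on $s$. Put $k'\eqdef\max\{k,m_0\}$ and $m\eqdef\gamma J$,
with the following choices.
\begin{itemize}
\item In the \emph{fine} construction, used for $C^*$, take $\gamma=1$ and
$J=k'$.
\item In the \emph{coarse} construction, used for $C^{\gr}$, take $J=2$.
Take $\gamma=k'$ if $S\ge18k'$, and $\gamma=10k'$ otherwise. Thus either
$S\ge9m$ or $m\ge S+2k$.
\end{itemize}
For $0\le j\le J$, define the \emph{cell}
\[
 E(j)\eqdef0^{3m}\,1^{3m}\,0^{m+\gamma j}\,1^{2m-\gamma j}.
\]
Let $q\eqdef\lceil\log_J(2^{\lceil s\rceil}m^s)\rceil$ and
$H\eqdef9m(q+1)$. Then $H=O(m)$ in the fine construction and
$H=O(m\log m)$ in the coarse one, so $H=O(\bar\lambda_g)$ in both. Let $e_0$
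be the largest integer with $2^{e_0}\le\eta H^{s-1}$. For large $m_0$ we
have $16\le2^{e_0}\le m^s$. We can therefore represent the symbols $y_u$
injectively by digits $j_1,\ldots,j_q\in\{0,\ldots,J-1\}$. The $u$th
\emph{block} is the length-$H$ word $Y_u\eqdef E(J)E(j_1)\cdots E(j_q)$.
Note that
\begin{equation}
 \tfrac12\eta(2^tH)^s\le P_t\eqdef2^{e_t}H\le2\eta(2^tH)^s.
 \label{eq:P}
\end{equation}

\emph{The input.} Assume $r\ge2H$, and let $T\ge0$ be the largest integer
with $2^{T+1}H\le r$. The \emph{filler} is $F\eqdef(0^m1^m)^{S+1}$ in the
fine construction. In the coarse one it is $F\eqdef0^{S'}1^{S'}$, where $S'$
is the least multiple of $m$ that is at least $S+3m$. Cut
$Y_1\cdots Y_{2^{e_T}}$ into $M\eqdef2^{e_T-p}$ \emph{pieces}
$\Pi_1,\ldots,\Pi_M$ of length $V\eqdef2^pH$, where $p$ is the least integer
in $[T+4,e_T]$ with $(M-1)|F|\le W/2$. The value $p=e_T$ always qualifies.
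If $p>T+4$, minimality gives $2M|F|>W/2$. Since $V=P_T/M$,
\begin{equation}
 4r<V=O\bigl(r+r^s\min\{1,|F|/W\}\bigr).
 \label{eq:V}
\end{equation}
Choose a multiple $W'\in[W,2W]$ of $m$. Let $x$ be the length-$n$ prefix of
the infinite repetition of
\begin{equation}
 \Pi_1\,F\,\Pi_2\,F\cdots F\,\Pi_M\ 0^{W'}1^{W'}.
 \label{eq:period}
\end{equation}
We call the fillers and the final word $0^{W'}1^{W'}$ \emph{separators}. For
$\eta\le1/4$, the part before the last separator has length at most $W$, so
$x$ contains at least $n/(6W)$ complete copies of that part. The first half
of each piece in these copies is its \emph{core}. The cores have total
length $\Omega(nr^s/W)$.

\begin{lemma}[Few substrings and short matches]
\label{lem:hard}
The input $x$ belongs to $\mathcal F_n$. Every occurrence in $x$ of a word
$Y_u$ is aligned with a block. Every match $(\ell,d)$ at a core position
satisfies
\begin{equation}
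 \ell<2^{T+1}H\le r,\qquad \ell=O(H+d^{1/s}).
 \label{eq:hard}
\end{equation}
\end{lemma}
\noindent\emph{Proof.}
We count substrings of the infinite repetition, with constants independent
of $\eta$ and $m_0$. All runs have length at least $m$, so $D_\ell\le2\ell$
for $\ell\le m$. For a small $\epsilon_0>0$ depending on $s$, the range
$m<\ell\le\epsilon_0H$ is empty in the fine construction. In the coarse one,
all run lengths are multiples of $\gamma=m/2$, so in this range
$D_\ell\le\gamma2^{\ell/\gamma+2}\le2m^s$.

Now let $\ell>\max\{m,\epsilon_0H\}$. There are $O(\ell)$ distinct
substrings lying inside separators. Suppose first that $\ell\le V$, and let
$t\ge0$ be least with $2^tH\ge\ell$. Then $t\le p$ and $2^tH=O(\ell)$. A
substring inside a piece lies within $2^{t+1}$ consecutive blocks, so
Lemma~\ref{lem:counter} allows $O(P_{t+1})$ of them. Any remaining substring
meets exactly one separator. It is determined by the type of that separator,
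one of at most $2\ell$ offsets, and the $2^t$ blocks on each side. The last
separator has one such context. A filler follows a block whose index is
divisible by $2^t$, so fillers have $O(2^{e_{t+1}-t})$ contexts. This again
gives $O(P_{t+1})=O(\eta\ell^s)$ substrings.

If $\ell>V$, a substring not inside a separator starts in a piece or within
$\ell$ of the end of a separator. Each period has at most
$P_T+M\ell=O(\eta r^{s-1}\ell)$ such starts. In both cases
$D_\ell=O(\eta\ell^s+\ell)$, which is at most $2\ell^s$ for small $\eta$ and
large $m_0$.

The word $10^{2m}1$ occurs once in each block, at a fixed offset, and nowhere
else. This proves alignment. Finally, consider a match at a core position
with $\ell\ge2^{t+1}H$, where $0\le t\le T$. Its first $2^{t+1}H$ symbols
lie in the piece and contain $2^t$ whole blocks. Their source consists of
adjacent blocks, and it lies in the same copy of~\eqref{eq:period} because
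$d\le W$. By Lemma~\ref{lem:counter}, the block indices differ by a positive
multiple of $2^{e_t}$. This is impossible for $t=T$, and it gives $d\ge P_t$
for $t<T$. Taking the largest available $t$ and using~\eqref{eq:P}
proves~\eqref{eq:hard}. \hfill$\square$

\medskip\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:main}.}
Assume first that $r\ge2H$. By~\eqref{eq:hard}, only seeds of length at most
$k$ have candidates at core positions. In the fine construction, call every
core position \emph{crowded} and put $R'\eqdef kS$. In the coarse one, call
a core position $i$ crowded if $x[i,i+k)$ is constant, and put $R'\eqdef S$.
Then $|F|=O(R'+m)$ and $R=\min\{R',W\}$.

At a crowded position, each seed of length at most $k$ occurs at least $S$
times in $F$. It also occurs at least $S$ times in every stretch of
$c_1(R'+m)$ symbols of a piece, for a suitable constant $c_1$. In the fine
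construction, this is because the seed has at most one change of symbol and
so occurs in any three consecutive runs. In the coarse one, the seed is
constant and occurs at least $2m$ times in each cell.

Consider a found match of length at least $2H$ at a crowded position $i$. It
contains a whole block starting before $i+H$. The source of that block lies
in the same piece: for $\Pi_1$ no earlier piece is within the window, and
for later pieces the preceding filler exhausts the cap. Hence $d\le V$. If
at least $c_1(R'+m)$ symbols of the piece precede $i$, they exhaust the cap,
and $d\le c_1(R'+m)$. Otherwise $d\le c_1(R'+m)+H$, because the source block
is in the piece. Now~\eqref{eq:hard} and~\eqref{eq:V} give
\begin{equation}
 f(i)=O\bigl(H+\min\{V,R'\}^{1/s}\bigr)=O(H+\lambda_g)=O(\bar\lambda_g).
 \label{eq:crowded}
\end{equation}

Next we show that greedy parsing of the coarse input keeps landing on
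crowded positions. Call $i$ a grid point if $\gamma\mid i-1$. Runs begin at
grid points, and grid points in a core are crowded because $\gamma\ge k$.
Consider a greedy phrase starting at a core position $i$ outside the first
cell of its piece. If the phrase contains a change of symbol, its distance
is a multiple of $\gamma$, so its first mismatch is at a grid point. Thus
the next start is a grid point whenever the phrase reaches the end of the
run containing $i$. There are three cases.
\begin{itemize}
\item If $i$ does not begin a run, distance one is a candidate, and the
phrase reaches the end of the run.
\item If $i$ begins a run and $S\ge9m$, a run of the same symbol and of
length $3m$ begins at distance at most $9m$. By~\eqref{eq:basic}, the phrase
again reaches the end of the run.
\item If $i$ begins a run and $m\ge S+2k$, all candidates start in the last
$k+S-1$ positions of the previous run of that symbol. The phrase is then
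shorter than $m-k$, and at least $k$ symbols of the run remain.
\end{itemize}
In each case the next start is crowded, provided it is in the core.

By~\eqref{eq:hard} and suffix closure, any phrase covers fewer than
$2^{T+1}H$ symbols of a core. In the coarse construction, the phrases that
do not start at crowded positions of a core therefore cover at most
$9m+2\cdot2^{T+1}H\le5\cdot2^TH$ of its symbols. In the fine construction
the same bound holds for every parse, since only a phrase entering the core
can be exceptional. A core has at least $8\cdot2^TH$ symbols. Hence
$\Omega(nr^s/W)$ symbols lie in phrases satisfying~\eqref{eq:crowded}, which
cost $\Omega(\min\{1,B/\bar\lambda_g\})$ bits per symbol. This is the
required bound.

If $r<2H$, then $\Psi(r,\bar\lambda_g)=O(Br^{s-1})=O(BW/r_*)$. Use the fine
construction with $m=m_0$ and with $r_*$ in place of $r$. The first
inequality in~\eqref{eq:hard} does not depend on the search, and it forces
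a cost of $\Omega(nB/r_*)$. \hfill$\square$

\subsection{Choosing the seed lengths}
\label{sec:consequences}
The index designs of~\cite{Wu} use seeds no longer than the full-window
threshold, which is $O(B)$ in its rate theorems. The first corollary
covers such seeds.

\begin{corollary}[Short seeds]
\label{cor:short}
If $k_G\le B^{O(1)}$, the worst-case rate of either parser on
$\mathcal F_n$, $n\ge W$, is within a factor $B^{O(1)}$ of $S^{-1/s}$. For
$G=1$ it is $\Theta(\min\{1,BS^{-1/s}\})$.
\end{corollary}
\noindent\emph{Proof.}
The last gap has $r_G=r_*$ and $\lambda_G=\max\{k_G,R_G^{1/s}\}$. The other
terms of the sum in~\eqref{eq:main} total at most $k_G^{s+1}$.
\hfill$\square$

The converse for $C^*$ was proved by bounding phrase lengths. Up to a factor
$B$, it therefore holds in any format that spends at least one bit per
phrase, under any schedule of length-dependent windows.

\begin{corollary}[Optimal exponent for a fixed number of indexes]
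\label{cor:exponent}
Fix $G\ge1$ and $0\le\sigma\le1$, and let $S=\lceil W^\sigma\rceil$ and
$n\ge W$. The least worst-case greedy rate on $\mathcal F_n$ with at most
$G$ indexes is $W^{-1/s+\epsilon_G+o(1)}$, where
\[
 \epsilon_G\eqdef\min\left\{\frac{1-\sigma}{s^G},\
 \frac{s-1}s\max\left\{\frac{1-\sigma}{s^G-1},\
                       \frac1{s^G+s^{G-1}-1}\right\}\right\}.
\]
\end{corollary}
\noindent\emph{Proof.}
Up to a factor $W^{o(1)}$, the rate is $W^{-1}\max_gr_g^s/\lambda_g$. Pass
to a subsequence on which the number of gaps is constant and
$r_g=W^{1/s-\xi_g+o(1)}$. The last gap has $\xi_g=0$, and $k_g=r_{g-1}$ for
$g\ge2$. Since $\lambda_g\le r_*$, the rate exponent is $-1/s+\epsilon$ with
$\epsilon\ge0$. By~\eqref{eq:lambda}, gap $g$ is compatible with this
exponent exactly when $\epsilon+s\xi_g$ is at least one of
\[
 \text{(i) }\xi_{g-1},\qquad
 \text{(ii) }\frac{\max\{1-\sigma,\ 1-1/s+\xi_g\}}s,\qquad
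 \text{(iii) }\xi_g+\frac{1-\sigma}s.
\]
Option~(i) may be omitted for $g=1$, since $k_1=1$. Options~(ii) and~(iii)
remain valid when $\xi_g$ increases.

Put $N_j\eqdef(s^j-1)/(s-1)$, and take the last gap $g$ satisfying~(ii)
or~(iii). All later gaps satisfy~(i), so $\xi_g\le\epsilon N_{G-1}$. Hence
(ii) or~(iii) holds at $\xi=\epsilon N_{G-1}$, where
$\epsilon+s\xi=\epsilon N_G$. Solving these linear inequalities gives
$\epsilon\ge\epsilon_G$. Conversely, $\epsilon_GN_G\le1/s$, and the seed
lengths $1$ and $\lfloor W^{1/s-\epsilon_GN_j}\rfloor$, $1\le j<G$, satisfy
the conditions with $\epsilon=\epsilon_G$. \hfill$\square$

For $s=G=2$, the loss $\epsilon_G$ equals $1/10$ throughout
$2/5\le\sigma\le3/5$. Over this range a polynomially deeper search does not
improve the exponent at all.

\begin{corollary}[Number of indexes for the minimax order]
\label{cor:number}
Fix $\delta>0$. The following bounds hold for the number of indexes needed
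for a worst-case rate $O(BW^{-1/s})$ on $\mathcal F_n$, $n\ge W$.
\begin{enumerate}
\item[(a)] Greedy parsing with $S=1$ needs at most $\lceil\log_sB\rceil$.
\item[(b)] Greedy parsing with $S\le W^{1-\delta}$ needs at least
$\log_sB-\log_s\log B-O(1)$.
\item[(c)] Minimum-cost parsing with $S\le W^{1-1/s-\delta}$ needs at least
$\log_sB-O(1)$.
\item[(d)] Minimum-cost parsing with $S\ge W^{1-1/s+\delta}$ needs at most
$1+\lceil\log_s(1/(s\delta))\rceil$.
\end{enumerate}
\end{corollary}
\noindent\emph{Proof.}
For the upper bounds, use the seed lengths $\lceil r_*2^{-w_j}\rceil$,
$j=0,1,\ldots$, until they reach one. The gap between seeds $j+1$ and $j$,
if they differ, has $\Psi=O(Br_*^{s-1}2^{w_{j+1}-sw_j})$. For~(a), take
$w_j=s^j+j$. The exponents $1-(s-1)j$ make these bounds summable, and the
last gap has $\lambda_g\ge r_*/2$. For~(d), take $w_j=\delta Bs^j$. There
are boundedly many gaps, and the last has $R_g=W$ and $\lambda_g=r_*$.

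For~(b) and~(c), the assumed rate gives
$\Psi(r_g,\bar\lambda_g)=O(Br_*^{s-1})$ for every gap, and
$R_g\le W^{1-\delta}$ in both cases. Write $r_g=r_*2^{-w}$ and
$k_g=r_*2^{-w'}$, and suppose $w\le\delta B/(2s^2)$. Then
$r_g^s/(Br_*^{s-1})\to\infty$, so
\[
 \bar\lambda_g=\Omega(r_*2^{-sw})=\Omega(r_*W^{-\delta/(2s)}).
\]
The last two terms of $\lambda_g$ are at most
$R_g^{1/s}\le r_*W^{-\delta/s}$, so the seed must supply this length. Thus
$w'\le sw+O(\log B)$ in case~(b), and $w'\le sw+O(1)$ in case~(c). The last
gap has $w=0$, and the $w'$ of each gap is the $w$ of the preceding one.
Since $k_1=1$ has $w'=B/s$, the recursion exceeds $\delta B/(2s^2)$ within
$G$ steps. Hence $s^G\log B=\Omega(B)$ in case~(b), and $s^G=\Omega(B)$ in
case~(c). \hfill$\square$

\section{Stationary Ergodic Sources: Rate and Universality}
\label{sec:ergodic}
This section shows that, on a source of entropy rate $h>0$, a cap of $S$
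extends the longest recurring seed by about $(\log S)/h$ symbols, up to the
full match length. We use the Shannon--McMillan--Breiman theorem and the
theorem of Ornstein and Weiss~\cite{OW93}: the distance to the nearest
earlier occurrence of $X_1^k$ is $2^{kh+o(k)}$ almost surely.

In a two-sided extension of the source, let $N_i(k,D)$ count the distances
$1\le d\le D$ with $X[i-d,i-d+k)=X[i,i+k)$. Given $\delta,K>0$, call $i$
\emph{safe} if, for all $1\le k\le KB$ and $1\le D\le W$,
\begin{equation}
 \bigl|\log(1+N_i(k,D))-(\log D-kh)_+\bigr|\le\delta B,
 \label{eq:safe}
\end{equation}
and $N_i(k,D)=0$ whenever $kh\ge\log D+\delta B$. The next lemma uses
counting in the spirit of~\cite{OW90}. Its conclusion covers a whole
interval, so a parser cannot avoid it by its choice of starts.

\begin{lemma}[Occurrence counts]
\label{lem:safe}
For a stationary ergodic source and fixed $\delta,K$, the probability that
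all positions $|i|\le KB$ are safe tends to one as $B\to\infty$.
\end{lemma}
\noindent\emph{Proof.}
First fix $\kappa,\rho,\epsilon>0$, and let $k=\kappa B+O(1)$ and
$D=\lfloor2^{\rho B}\rfloor$. If $\rho<\kappa h$, the recurrence theorem
gives $\Pr\{N_0(k,D)>0\}\to0$. Suppose $\rho\ge\kappa h$.

There is a set of at most $2^{(\kappa h+\epsilon)B}$ words of length $k$
with probability tending to one. Among $D$ consecutive positions, each word
occurs at no more than $t$ positions with $N_i(k,D)<t$. By stationarity,
\[
 \Pr\{N_0(k,D)<t\}\le o(1)+t\,2^{(\kappa h+\epsilon)B}/D
\]
for integers $t\ge1$. This gives the lower estimate in~\eqref{eq:safe}.

The upper estimate is trivial if $h=0$. Otherwise put
$m\eqdef\lceil(\rho+\epsilon)B/h\rceil$. Call $i$ typical if its $k$-word
has probability at most $2^{-(\kappa h-\epsilon)B}$, its $m$-word has
probability at least $2^{-(\rho+2\epsilon)B}$, and $N_i(m,D)=0$. This has
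probability tending to one. In an interval of $D$ positions, the typical
ones have distinct $m$-words, so at most
$t\eqdef2^{(\rho-\kappa h+3\epsilon)B}$ of them share a $k$-word. At most
$2D/(t2^{\epsilon B})$ words start more than $t2^{\epsilon B}$ times in this
interval and the $D$ positions before it. Hence
$\Pr\{N_0(k,D)>t2^{\epsilon B}\}\le o(1)+2^{1-\epsilon B}$.

Apply these estimates on a grid of mesh $\lfloor\delta'B\rfloor$ for the
position, the length, and $\log D$. The grid has boundedly many points. The
count $N_i(k,D)$ lies in $[0,D]$, is nondecreasing in $D$, and does not
increase when $[i,i+k)$ is enlarged at either end. Comparison with inner and
outer grid intervals proves the lemma when $\delta'$ and $\epsilon$ are
small enough. \hfill$\square$

\begin{theorem}[Rate of capped search]
\label{thm:ergodic}
For $\eta>0$, put
\[
 L_B(\eta)\eqdef\min\left\{\frac B\eta,\
       k\!\left(\frac B\eta\right)+\frac{\log S}\eta\right\}.
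\]
Fix a stationary ergodic source of entropy rate $h\ge0$, and let
$\epsilon>0$. For all large $B$ and every configuration, almost surely,
\begin{align}
 \limsup_{n\to\infty}C^{\gr}(X_1^n)/n
 &\le\min\{b,B/L_B(h+\epsilon)\}+\epsilon,\label{eq:ergup}\\
 \liminf_{n\to\infty}C^*(X_1^n)/n
 &\ge\min\{b,B/L_B(h-\epsilon)\}-\epsilon
 \quad\text{if }\epsilon<h.\label{eq:erglow}
\end{align}
\end{theorem}
\noindent\emph{Proof.}
Put $\eta\eqdef h+\epsilon$. Take $K=2/h$ if $h>0$ and $K=2/\eta$ otherwise,
and let $\delta$ be small. Spread the cost of each phrase evenly over its
symbols. A symbol in a phrase of length $\ell$ then pays
$\min\{b,B/\ell\}+o(1)$, uniformly in $\ell$, and $\min\{b,B/\ell\}$ is a
Lipschitz function of $\ell/B$. By Lemma~\ref{lem:safe} and the ergodic
theorem, the symbols within $KB$ of an unsafe position have density $o(1)$
as $B\to\infty$. We may ignore them and those within $2W$ of either end.

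For~\eqref{eq:ergup}, let $i$ be safe, and put $k\eqdef k(B/\eta)$ and
$\ell\eqdef\lfloor L_B(\eta)-4\delta B/\eta\rfloor$.
Equation~\eqref{eq:safe} gives $N_i(k,W)\ge1$, so $f(i)\ge k$. If $\ell>k$,
take $D\eqdef\lceil2^{\ell h+2\delta B}\rceil\le W$. Then
$N_i(\ell,D)\ge1$, while
\[
 \log(1+N_i(k,D))\le(\ell-k)\eta+4\delta B\le\log S.
\]
All occurrences of the seed within distance $D$ are therefore candidates.
In either case $f(i)\ge\ell$. The greedy phrase containing a remaining
symbol starts at a safe position or is longer than $KB$, so its length is at
least $\ell$. This proves~\eqref{eq:ergup}.

For~\eqref{eq:erglow}, a match $(\ell,d)$ at a safe position has
$\ell h<\log d+\delta B$. In particular $\ell<(1+\delta)B/h$, which is at
most $B/(h-\epsilon)$. If a seed of length $k\le\ell$ finds the match, then
$N_i(k,d)\le S$, so $\log d\le kh+\log(1+S)+\delta B$. Together these give
$f(i)\le L_B(h-\epsilon)+3\delta B/h$. In any parse, the phrase containing a
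remaining symbol starts at a safe position, since otherwise it would contain
a match of length $\lfloor KB\rfloor$ at a safe position. This
proves~\eqref{eq:erglow}. \hfill$\square$

Call a family of encoders \emph{universal} if its upper rate tends to $h$ as
$B\to\infty$, almost surely, for every stationary ergodic source on
$\Sigma$.

\begin{corollary}[Number of indexes for universality]
The following statements hold for both parsers.
\begin{enumerate}
\item[(a)] If $k_G=o(B)$, $(\log S)/B\to\sigma$, and $h>0$, the rate tends
to $\min\{b,h/\sigma\}$, read as $b$ when $\sigma=0$.
\item[(b)] A family with bounded $G$ is universal if and only if
$(\log S)/B\to1$.
\item[(c)] If $G\to\infty$, however slowly, some family with at most $G$
indexes and $S=1$ is universal.
\end{enumerate}
\end{corollary}
\noindent\emph{Proof.}
In~(a), $L_B(\eta)/B\to\sigma/\eta$. A family is universal whenever
$L_B(\eta)\sim B/\eta$ for every $\eta>0$. This holds if $(\log S)/B\to1$.
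It also holds in~(c), where we may assume $G\le B$, for the seed lengths $1$
and $\lceil jB/\sqrt G\rceil$, $1\le j<G$.

For necessity in~(b), pass to a subsequence on which $G$ is constant,
$(\log S)/B\to\sigma<1$, and each $k_g/B$ converges in $[0,\infty]$. Let
$\kappa$ be the largest finite limit. Choose an iid source with $0<h<b$ and
$\kappa h+\sigma<1$. By~\eqref{eq:erglow}, its rate along the subsequence is
at least $\min\{b,h/(\kappa h+\sigma)\}-o(1)$, which stays above $h$.
\hfill$\square$

\section{Memoryless Sources: The Redundancy of $G$ Indexes}
\label{sec:iid}
On a nonuniform iid source, the longest match fluctuates by order $\sqrt B$,
and a shallow search rounds it down to a seed length. This section
determines the cost of that rounding. Fix a nonuniform law $p$ of full
support on $\Sigma$, with entropy $h$ and varentropy
$v\eqdef\operatorname{Var}[-\log p(X_1)]>0$. Let $\rho_B(G,S)$ be the
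minimum of $\limsup_n\E C^{\gr}(X_1^n)/n-h$ over configurations with cap $S$
and at most $G$ indexes. The seed lengths may depend on $p$.

\begin{theorem}[Redundancy of greedy capped search]
\label{thm:iid}
Fix $\alpha\ge0$, and let $S\le B^\alpha$ and $B\to\infty$.
\begin{enumerate}
\item[(a)] For each fixed $G\ge2$, with $\ln_{(j)}$ the $j$-fold natural
logarithm,
\[
 \rho_B(G,S)=(1+o(1))\sqrt{\frac{hv\,\ln_{(G-1)}B}B}.
\]
\item[(b)] There are constants $c,c'>0$ such that
\[
 \frac c{G\sqrt B}-c'\frac{\log B}B\le\rho_B(G,S)
 \le\frac{c'}{G\sqrt B}+c'\frac{\log B}B,
\]
where the lower bound holds for all $G$ and the upper bound for
$G\ge\log B$.
\end{enumerate}
In particular, $\rho_B(G,S)=O((\log B)/B)$ if and only if
$G=\Omega(\sqrt B/\log B)$.
\end{theorem}

The order $\sqrt{(\ln B)/B}$, obtained for exact search
in~\cite[Sec.~VII-B]{Wu}, is thus exactly the order available from two
indexes with one candidate each.

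\subsection{Found lengths and self-information}
Let $I(i,u)$ be the self-information of $X[i,i+u)$, and put
\[
 \tau(i)\eqdef\min\{u:I(i,u)\ge B\},\qquad L\eqdef B/h,\qquad
 \theta\eqdef\sqrt{vL}/h,\qquad \zeta_j\eqdef\sqrt{\ln_{(j)}B}.
\]
Here $\zeta_0=\sqrt B$ and $\exp(\zeta_j^2/2)=\zeta_{j-1}$. The expression
in part~(a) is $h\theta\zeta_{G-1}/L$. The information of a symbol is
bounded and is at least $\iota\eqdef-\log\max_ap(a)>0$, so
$\tau(i)=\Theta(B)$ always.

We use two standard facts about a sum $S_m$ of $m$ bounded, centered iid
variables of variance $v$~\cite[Chs.~V and~VIII]{Petrov}. An interval of
bounded length has probability $O(m^{-1/2})$. Also,
\begin{equation}
 \Pr\{S_m\ge z\sqrt{vm}\}=e^{-(1+o(1))z^2/2}
 \quad\text{if }z\to\infty,\ z=O(\log m).
 \label{eq:md}
\end{equation}

Put $\Delta\eqdef\lceil K\log B\rceil$. Call $i\in(2W,n-2W]$ \emph{regular}
if every $j$ with $|j-i|\le B^2$ satisfies
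\begin{gather}
 |\Lambda(j)-\tau(j)|\le\Delta,\qquad
 k(\Lambda(j))\le f(j)\le k(\Lambda(j))+\Delta,\label{eq:reg1}\\
 |I(j,u)-hu|\le\sqrt{u\Delta}\qquad(1\le u\le B^2).\label{eq:reg2}
\end{gather}
All other positions are irregular.

\begin{lemma}[Regular positions]
For a sufficiently large constant $K$, each $i\in(2W,n-2W]$ is regular with
probability $1-O(B^{-10})$, uniformly over the seed lengths.
\end{lemma}
\noindent\emph{Proof.}
It suffices to make each failure probability smaller than any given power of
$1/B$ by increasing $K$. For~\eqref{eq:reg2}, use Hoeffding's inequality.
Given the symbols from $j$ on, their prefix of length $\tau(j)-\Delta$ has
probability at least $2^{-B+(\Delta-1)\iota}$. The window contains
$\Omega(W/B)$ disjoint, independent trials for this word, so
$\Lambda(j)\ge\tau(j)-\Delta$ with the required probability. A
nonoverlapping match of length $\tau(j)+\Delta$ has probability at most
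$W2^{-B-\Delta\iota}$. Overlapping ones involve $O(B)$ distances, each with
probability $2^{-\Omega(B)}$.

Only $O(B)$ seed lengths remain relevant. The candidates of a length-$k$
seed are determined by the symbols before $j+k$. Each candidate therefore
matches $\Delta$ further symbols with conditional probability at most
$2^{-\Delta\iota}$. A union bound over $O(BS)$ candidates completes the
proof. \hfill$\square$

At a regular position $i$,~\eqref{eq:reg2} gives
\begin{equation}
 \begin{aligned}
 \tau(j)&=L+O(\sqrt{B\Delta})&&(|j-i|\le B^2),\\
 \tau(j)&=\tau(i)+O(\sqrt{(j-i)\Delta})&&(i<j\le i+B).
 \end{aligned}
 \label{eq:continuity}
\end{equation}
The second line uses $I(j,t)-I(i,t)=I(i+t,j-i)-I(i,j-i)$ with $t=\tau(i)$.
A phrase contains only $O(B)$ regular positions, by suffix closure. Phrases
with irregular starts therefore have expected total length
$O(nB^{-9})+o(n)$, which is negligible below. The \emph{excess} of a phrase
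is its cost minus its self-information. The expected total excess is
$\E C^{\gr}-hn$.

\subsection{Placing the seeds}
\noindent\emph{Proof of the upper bounds in Theorem~\ref{thm:iid}.}
The phrase containing a regular position $j$ starts in $[j-2L,j]$. Let
$\tau^-$ be the minimum of $\tau$ on this interval. For $z\to\infty$ with
$z\le\log B$, we claim that
\begin{equation}
 \Pr\{\tau^-\le L-z\theta\}\le e^{-(1-o(1))z^2/2}.
 \label{eq:sup}
\end{equation}
With $t\eqdef\lfloor L-z\theta\rfloor$, the event requires
$I(i,t)-ht\ge z\sqrt{vL}$ for some $i$ in the interval. On a grid of mesh
$\lfloor\delta L\rfloor$, apply~\eqref{eq:md} at level $(1-\epsilon)z$.
Between grid points, the maximal form of Hoeffding's inequality bounds the
probability of an increase by $\epsilon z\sqrt{vL}$ by
$\exp\{-\Omega(\epsilon^2z^2/\delta)\}$. Taking $\delta$ small for each
$\epsilon$ proves~\eqref{eq:sup}.

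For~(a), fix $\epsilon>0$, and use the seed lengths $\kappa_0\eqdef1$ and
$\kappa_g\eqdef\lfloor L-(1+\epsilon)\zeta_g\theta\rfloor$, $1\le g<G$. The
phrase containing a regular $j$ has length at least $k(\tau^--\Delta)$. If
this is $\kappa_{G-1}$, its cost per symbol is at most
$h+(1+\epsilon+o(1))h\theta\zeta_{G-1}/L$. If it is $\kappa_{g-1}$ with
$1\le g<G$, the cost per symbol is at most $h+O(\zeta_{g-1}/\sqrt B)$.
By~\eqref{eq:sup}, the latter event has probability at most
$\exp\{-(1+\epsilon)\zeta_g^2/2\}=\zeta_{g-1}^{-1-\epsilon}$. These events
add only $o(B^{-1/2})$ to the expected rate. Let $\epsilon\downarrow0$.

For~(b), consider the integers $y$ with $|y|\le c_2\sqrt{\log B}$, for a
large constant $c_2$. Place $\lceil G/(8(1+y^2))\rceil$ equally spaced seed
lengths in $[L+y\theta,L+(y+1)\theta)$, rounded down, and add the seed
length one. Since $\sum_y(1+y^2)^{-1}<4$ and $G\ge\log B$, this uses at most
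$G$ indexes. Put $Z_*\eqdef\max_{j-2L\le i\le j}|\tau(i)-L|/\theta$.
By~\eqref{eq:reg1} and~\eqref{eq:continuity}, the phrase containing a
regular $j$ has length $\Theta(B)$ and excess
$O(\Delta+\theta(1+Z_*^2)/G)$. Up to $O(1)$, the quantity $B-h\tau(i)$ is
the centered sum $I(i,\tau(i))-h\tau(i)$. Doob's inequality over $O(B)$
symbols therefore gives $\E Z_*^2=O(1)$. Spreading each excess over its
phrase and taking expectations proves the bound. \hfill$\square$

\subsection{The converse}
The search looks beyond the end of a phrase, so the next phrase does not
begin with fresh symbols. We show that this lookahead is either too short to
matter or expensive in itself.

\medskip\noindent\emph{Proof of the lower bounds in Theorem~\ref{thm:iid}.}
Fix $0<\epsilon<1/4$. Since $b>h$, we may put $h'\eqdef(h+b)/2>h$. Call a
phrase \emph{long} if its length is at least $B/h'$, and \emph{short}
otherwise. The \emph{leftover} of a long phrase at $i$ is
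$u\eqdef\Lambda(i)-f(i)$.

\emph{Accounting.} A long phrase costs at least $B$ bits. If its start is
regular, \eqref{eq:reg1} and~\eqref{eq:reg2} bound its excess below by
\[
 B-I(i,f(i))\ge(1-\epsilon)hu-O_\epsilon(\Delta).
\]
Short phrases cost at least $h'$ bits per symbol. The symbols they cover can
be cut into $O(n/B)$ intervals of length at most $B$. Such an interval of
length $w$ that contains a regular position has excess at least
$(h'-h)w-\sqrt{w\Delta}\ge(h'-h)w/2-O(\Delta)$. Let $\mathcal L$ be the sum
of the leftovers at regular starts, plus $1/\log B$ for each symbol in a
short phrase. Then
\begin{equation}
 \E C^{\gr}-hn\ge(1-\epsilon)h\,\E\mathcal L-O_\epsilon(n\Delta/B)-o(n).
 \label{eq:account}
\end{equation}
We may assume $\E\mathcal L\le nB^{-2/5}$, since otherwise both lower bounds
follow at once.

\emph{The loss after a long phrase.} Let $k^\circ$ be the least seed length
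that is at least $B/h'-\Delta$, or infinity if there is none. Put
$\psi(t)\eqdef0$ for $k^\circ-\sqrt B/\log B<t<k^\circ+\Delta$, and
\[
 \psi(t)\eqdef\min\bigl\{B/\log^5B,\ (t-k(t+\Delta)-2\Delta)_+\bigr\}
\]
otherwise. Let $i$ be a regular start that follows a long phrase. We claim
that the phrases from $i$ through the next long phrase contribute at least
$\psi(\tau(i))$ to $\mathcal L$.

If $\tau(i)\le k^\circ-\sqrt B/\log B$, then \eqref{eq:reg1}
and~\eqref{eq:continuity} give $\Lambda(j)<k^\circ$ for
$i\le j\le i+B/\log^4B$. Phrases starting there are short, and they
contribute at least $B/\log^5B$. If $\tau(i)\ge k^\circ+\Delta$, then
$f(i)\ge k^\circ$. The phrase at $i$ is then either short and of length
$\Omega(B)$, or long with leftover at least
$\tau(i)-k(\tau(i)+\Delta)-2\Delta$. This proves the claim, and the
contributions for different $i$ are disjoint.

\emph{The conditional law.} We may parse the infinite sequence, which
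changes nothing before position $n-2W$. Suppose that the $j$th long phrase
starts at $i'$. Since $i+\Lambda(i)$ is nondecreasing in $i$, the position
$i'+\Lambda(i')$ is a stopping time, and the symbols up to it determine the
parse through this phrase. At that time, $u+1$ symbols from the next start
$i$ are known, and the later symbols are fresh. Call the phrase \emph{tame}
if $u\le B^{2/3}$ and $|I(i,u+1)-h(u+1)|\le B^{2/5}$. Tameness is known at
the stopping time.

A long phrase with a regular start that is not tame has $u>B^{2/3}$. The
bound on $\E\mathcal L$ shows that the expected number of these phrases is
$o(n/B)$, and that short phrases cover a vanishing expected fraction of the
input. By~\eqref{eq:continuity}, the expected number of tame phrases is thus
at least $(1-o(1))n/L$. Suppose that $\E[\psi(\tau(i))\mid\text{past}]\ge\Gamma$
after every tame phrase. Summing these conditional expectations
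in~\eqref{eq:account} bounds the redundancy below by
\begin{equation}
 (1-2\epsilon)h\Gamma/L-O_\epsilon(\Delta/B).
 \label{eq:Gamma}
\end{equation}

After a tame phrase, the known symbols number $o(B)$ and shift the centered
information by $o(\sqrt B)$. Since $\{\tau(i)\le t\}=\{I(i,t)\ge B\}$, three
facts hold conditionally, uniformly over such pasts. Each value of $\tau(i)$
has probability $O(B^{-1/2})$. The variable $Z\eqdef(L-\tau(i))/\theta$ is
asymptotically standard normal. Its upper tail obeys~\eqref{eq:md}.

\emph{Part~(b).} Put $y\eqdef c_3\sqrt B/G$ for a small constant $c_3$, and
suppose $y\ge\Delta$. Only $O(Gy+\sqrt B/\log B)$ positive integers $t$ have
$\psi(t)<y$, and their total probability is at most $1/2$. Thus
$\Gamma=(y-\Delta)/2$ is valid, and it is trivially valid when $y<\Delta$.
Substitute it in~\eqref{eq:Gamma}.

\emph{Part~(a).} Give each seed length $k\ne1$ the coordinate
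$(L-k)/\theta$. Consider the $G-1$ disjoint zones
\[
 \mathcal Z_1\eqdef((1-\epsilon)\zeta_1,\infty),\qquad
 \mathcal Z_g\eqdef((1-\epsilon)\zeta_g,(1-\epsilon)\zeta_{g-1}]
 \quad(2\le g<G).
\]
If every zone contains a coordinate, none lies outside them. On the event
$|Z|\le\epsilon\zeta_{G-1}$, whose probability tends to one, we then have
$\psi(\tau(i))\ge(1-3\epsilon)\theta\zeta_{G-1}$.

Otherwise some zone $\mathcal Z_g$ is empty. By~\eqref{eq:md}, the event
$(1-\epsilon/2)\zeta_g\le Z\le2\zeta_g$ has probability at least
$\zeta_{g-1}^{-1+\epsilon/2}$. On this event, $\tau(i)$ is farther than
$\theta$ from every seed length. Hence $\psi(\tau(i))=B/\log^5B$ if $g=1$,
and $\psi(\tau(i))\ge\theta\zeta_{g-1}/2$ if $g\ge2$. In both cases the
conditional expectation is at least
$\theta\zeta_{g-1}^{\epsilon/4}\ge\theta\zeta_{G-1}$ for large $B$.

We may therefore take $\Gamma=(1-4\epsilon)\theta\zeta_{G-1}$ for every
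configuration. Substitute in~\eqref{eq:Gamma} and let $\epsilon\downarrow0$.
\hfill$\square$

\section{Conclusion}
With one candidate per index, three guarantees of exact greedy search have
three different prices. Universality needs a number of indexes tending to
infinity. The minimax order under substring complexity $A\ell^s$, $s>1$,
needs $\log_s\log W+O(1)$ indexes. Redundancy $O((\log\log W)/\log W)$ on a
nonuniform iid source needs $\Theta(\sqrt{\log W}/\log\log W)$. For greedy
parsing, a cap of $W^{1-\delta}$ leaves the first two requirements
asymptotically unchanged, and a polylogarithmic cap leaves the order of the
third unchanged.

Several cases remain open. Theorem~\ref{thm:main} excludes linear
complexity, and its greedy converse loses a logarithm.
Theorem~\ref{thm:iid} does not settle whether minimum-cost parsing can do
with fewer indexes. Finally, Sections~\ref{sec:ergodic} and~\ref{sec:iid}
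charge $B$ bits for every distance. A distance code that favors near matches
can recover some of the loss of a shallow search, and the trade-off for such
codes requires a separate analysis.

\end{document}
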